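# How Fast Can You Learn from a Slowly Reacting Population?

Claude

*Autonomous unpublished manuscript*

## Abstract

In stateful performative prediction, the data distribution adapts over time to the deployed model, and the learner seeks a stationary point of the long-term loss. Izzo, Ying and Zou reach squared gradient norm $\widetilde O(T^{-1/5}+\varepsilon^{1/5})$ after $T$ deployments with estimation error $\varepsilon$. Later derivative-free methods reach $\widetilde O(T^{-1/3})$ from sampled data. We give an algorithm that reaches $\widetilde O(T^{-1/2})+O(\varepsilon)$ for models with $d\le 8$ parameters, even with one sample per deployment, and we show that this is optimal. The threshold is sharp under our assumptions: for $d\ge 9$, every algorithm is polynomially slower. Our algorithm still beats $T^{-1/3}$ for $d\le 11$, and we prove that $T^{-1/3}$ is optimal, up to logarithms, in every fixed dimension $d\ge 21$.

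## 1 INTRODUCTION

A model that is used to make decisions about people changes the data it later sees (Perdomo et al., 2020), and the change is seldom immediate. Suppose a lender revises the few weights in its scorecard. Applicants adjust over several months, and each month the lender sees only a finite sample of them. The lender cares about its loss once the population has settled, but it observes neither this loss nor its gradient.

Izzo et al. (2021b) proposed Stateful PerfGD for this problem. Their main theorem says that if the distribution's parameters are observed with error at most $\varepsilon$, then the long-term loss $\mathcal L^*$ satisfies
$$\min_{t\le T}\|\nabla\mathcal L^*(\theta_t)\|^2=\widetilde O(T^{-1/5}+\varepsilon^{1/5}).$$
With $n$ samples per deployment, this reads $\widetilde O(T^{-1/5}+n^{-1/10})$. The best later rate we know for sampled data, under the same order of smoothness, is $T^{-1/3}$. We ask for the best possible rate, treating the dimension $d$ as a constant, as their theorem does.

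### 1.1 Our Contributions

We introduce an algorithm, Performative Trapping (PerfTrap), and prove lower bounds against all randomized algorithms. We improve the term $\varepsilon^{1/5}$ to $O(\varepsilon)$, which is optimal in every dimension. For a fixed number of samples per deployment, our bounds on the squared gradient norm are as follows, up to logarithms.

| Dimension | Best earlier rate | PerfTrap | Our lower bound |
|---|---|---|---|
| $d\le 8$ | $T^{-1/3}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $9\le d\le 11$ | $T^{-1/3}$ | $T^{-4/d}$ | $T^{-20/41}$ |
| $12\le d\le 20$ | $T^{-1/3}$ | $T^{-1/3}$ | $T^{-20/41}$ |
| $d\ge 21$ | $T^{-1/3}$ | $T^{-1/3}$ | $T^{-1/3}$ |

Equivalently, reaching gradient norm $r$ takes $\widetilde\Theta(r^{-4})$ samples exactly when $d\le8$, and $\widetilde\Theta(r^{-6})$ samples when $d\ge21$. We do not determine the exponent for $9\le d\le20$.

Our assumptions are weaker than those of Izzo et al. (2021b). Under their assumptions on the loss and the dynamics, we prove the $T^{-20/41}$ and $T^{-1/3}$ lower bounds for $d\ge17$ and $d\ge41$, respectively.

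### 1.2 Related Work

Brown et al. (2022) introduced the stateful setting. They and Li and Wai (2022) study stable points, which need not be stationary for $\mathcal L^*$. Izzo et al. (2021a) and Miller et al. (2021) optimize the performative loss without state. Holding a model fixed until the population settles, as we do, is a standard device (Ray et al., 2022).

For smooth nonconvex losses, Liu et al. (2023) reach gradient norm $r$ with $\widetilde O(d^2r^{-6})$ Markovian samples. Hikima and Takeda (2025) and Liu et al. (2026) obtain $O(d^2r^{-6})$ without state. The latter ask for lower bounds, and our Theorem 2 shows that their exponent of $r$ is optimal. They also obtain $O(d^2r^{-9/2})$ when the Hessian is Lipschitz, and Hamaguchi et al. (2026) obtain $O(d^2r^{-5})$ under a different set of assumptions. He et al. (2025) reach the rate $T^{-1/2}$ using derivatives of the dynamics, which our learner does not have.

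The depth-zero version of our algorithm is finite-difference gradient descent. Its analysis, including the $O(\varepsilon)$ term, is standard (Berahas et al., 2022).

A separate literature studies stationary points in fixed dimension with *exact* oracles. Trapping methods come from Vavasis (1993), Bubeck and Mikulincer (2024), and Hollender and Zampetakis (2025), and Zhou et al. (2026b) formulate a trap-or-descend step. Sampling before a local search goes back to Aldous (1983), and localizing by a distance penalty to Ekeland (1974).

The closest work in technique is Ou et al. (2026). They sample a grid, descend, and explore a low component, which is the pattern of one level of our recursion. They also prove that gradient descent has the optimal exponent for $d\ge6$, using nested rooms with hidden exits and a random breakpoint; Zhou et al. (2026a) independently treat $d\ge7$. Our lower bound uses these devices too. We claim nothing new for exact oracles, where Ou et al. have better exponents than ours for $3\le d\le5$.

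What is new here is the treatment of noise. Our recursion needs only polylogarithmically many measurements at full accuracy, and our hard instance hides each feature in proportion to the square of its depth.

## 2 PROBLEM SETUP

At time $t$ the learner deploys $\theta_t\in\mathbb R^d$. The population moves to the state $\mu_t=m(\theta_t,\mu_{t-1})\in\mathcal M\subseteq\mathbb R^{d'}$, where $m$ is unknown, and the learner receives an estimate $\hat\mu_t$. In state $\mu$ the data have density $p(\cdot\,;\mu)$. Both $p$ and the loss $\ell$ are known, so the learner can evaluate
$$F(\theta,\mu)=\int\ell(z;\theta)\,p(z;\mu)\,dz .$$
Let $\mu^*(\theta)$ be the fixed point of $m(\theta,\cdot)$. The long-term loss is $\mathcal L^*(\theta)=F(\theta,\mu^*(\theta))$. After at most $T\ge2$ deployments the learner outputs $\hat\theta$, and its error is $\|\nabla\mathcal L^*(\hat\theta)\|^2$.

### 2.1 Why Does Sampling Noise Change the Problem?

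With noise of size $\sigma$, measuring $\mathcal L^*(\theta)$ to accuracy $a$ takes about $\sigma^2/a^2$ deployments. Gradient descent reaches gradient norm $r$ in $r^{-2}$ steps, each of which needs accuracy $r^2$. This gives the cost $r^{-6}$.

To reach $r^{-4}$, an algorithm can afford almost no measurements at full accuracy, but it can afford many crude ones. Query counts for exact oracles do not see this distinction.

## 3 PERFTRAP

Suppose $\nabla\mathcal L^*$ is $L$-Lipschitz. Given a parameter $u\in(0,1]$, we work with
$$f(x)=\mathcal L^*\big(\sqrt{u/L}\,x\big)/u,$$
whose gradient is 1-Lipschitz. An *$a$-query* at $x$ returns $f(x)$ up to error $a$. We implement it by holding the corresponding model fixed and averaging (Lemma 3). If $\psi$ is $f$ plus a known function, the query also gives an estimate $\hat\psi(x)$ with error at most $a$.

The algorithm has levels $j=0,\dots,J$, and level $j$ uses only $a_j$-queries. Put $h_j=2^j/(4\sqrt d)$ and $a_0=1/(32d)$. For $j\ge1$, put
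$$a_j=4^j/64,\qquad R_j=6j^24^j,\qquad K_j=(2R_j/h_j+2)^d .$$
A *level-$j$ cell* is a closed cube of the lattice $h_j\mathbb Z^d$. To *score* a cell $Q$, query all its vertices. Let $\hat\psi(Q)$ be the least answer and $v(Q)$ a vertex attaining it.

The routine $\mathrm{Best}(x,\mathcal K)$ queries $x$ and scores the cells in $\mathcal K$. If a cell $Q$ of least score has $\hat\psi(Q)\le\hat\psi(x)-2a_j$, it returns $v(Q)$. Otherwise it returns $x$. Let $\gamma$ be the allowed failure probability and put $\gamma'=\gamma/(3T)$.

**Algorithm 1: $\mathrm{Descend}(j,\phi,S,x)$**

If $j=0$:

1. Compute the forward-difference gradient $g$ of $\phi$ at $x$ with step $h_0$.
2. If $\|g\|\le5/2$, **halt** the whole algorithm at $x$. Otherwise **return** $x-g/\|g\|$.

If $j\ge1$:

3. Set $\psi(y)=\phi(y)+\frac1{2j^2}\big(\sqrt{1+\|y-x\|^2}-1\big)$. Let $B$ be the open ball of radius $R_j$ about $x$. Let $\mathcal C$ be the set of level-$j$ cells that lie in $S$ and meet $B$.
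4. Draw a sample $\mathcal K$ of $\lceil\sqrt{K_j}\log(1/\gamma')\rceil$ independent uniform cells of $\mathcal C$. Set $x_1=\mathrm{Best}(x,\mathcal K)$.
5. Set $x_2=\mathrm{Descend}(j-1,\psi,S,x_1)$. If $x_2\notin B$, **return** $x_2$.
6. Query $x_2$ and test one cell of $\mathcal C$ containing it. To *test* $Q$, score it and accept it if $\hat\psi(Q)\le\hat\psi(x_2)+3a_j$. Whenever a cell is accepted, test every untested cell of $\mathcal C$ that intersects it.
7. If some accepted cell $Q$ is not contained in $B$, **return** $v(Q)$.
8. Let $S'$ be the union of the accepted cells and set $x_3=\mathrm{Best}(x_2,\{\text{accepted cells}\})$. Call $\mathrm{Descend}(j-1,\psi,S',x_3)$.

**Algorithm 2: PerfTrap.** Start at $x=0$ and repeat $x\leftarrow\mathrm{Descend}(J,f,\mathbb R^d,x)$. On halting at $x$, output $\hat\theta=\sqrt{u/L}\,x$. If the budget of $T$ deployments runs out, or a step cannot be executed, output $0$.

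The steps have the following purposes. After step 4, few cells are clearly lower than $x_1$, though noise may leave many cells indistinguishable from it. Step 5 descends below all of the latter, so step 6 explores a small region. If this region reaches far, the penalty certifies a large decrease in $\phi$. If it does not, it is a trap, and step 8 restarts so near its bottom that the call must halt. Step 8 is therefore reached at most once per level in the entire run.

## 4 THEORETICAL GUARANTEES

We make four assumptions.

1. $\mathcal M$ is closed with diameter at most $D$, and $m(\theta,\cdot)$ is $\delta$-Lipschitz with $\delta<1$.
2. $F(\theta,\cdot)$ is $\Lambda$-Lipschitz on $\mathbb R^{d'}$.
3. $\nabla\mathcal L^*$ is $L$-Lipschitz and $\mathcal L^*(0)-\inf\mathcal L^*\le\Delta$.
4. $\hat\mu_t=\mu_t+b_t+\xi_t$, where $b_t$ is arbitrary with $\|b_t\|\le\varepsilon\le1$. Given the past and $\theta_t$, each coordinate of $\xi_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma\le1$.

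The setting of Izzo et al. (2021b) has data $\mathcal N(\mu,\Sigma)$ and $|\ell|\le\ell_{\max}$. It is a special case, with $\sigma=0$, $\Delta=2\ell_{\max}$ and $\Lambda=\ell_{\max}\|\Sigma^{-1/2}\|$. We do not need their singular value condition or their bounds on $\partial_1m$ and $\nabla^2m$. The mean of $n$ Gaussian samples has $\varepsilon=0$ and $\sigma^2=\|\Sigma\|/n$.

The symbols $O$ and $\Omega$ hide dependence on $d,d',D,\delta,\Lambda,L,\Delta,\gamma$. A tilde also hides powers of $\log T$.

**Theorem 1.** *Under Assumptions 1–4, there are choices of $u$ and $J$ for which, with probability at least $1-\gamma$, PerfTrap outputs one of its deployed models $\hat\theta$ with*
$$\|\nabla\mathcal L^*(\hat\theta)\|^2=\widetilde O\left(\min\left\{T^{-4/d}+\frac{\sigma}{\sqrt T},\ \ \frac1T+\Big(\frac{\sigma^2}{T}\Big)^{1/3}\right\}\right)+O(\varepsilon).$$

Since $\hat\theta$ was deployed, this also bounds $\min_t\|\nabla\mathcal L^*(\theta_t)\|^2$. Under the hypotheses of Izzo et al. (2021b), the bound is $\widetilde O(T^{-\max\{1,4/d\}})+O(\varepsilon)$.

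**Theorem 2.** *For every randomized algorithm and each item below, there is an instance on which, with probability at least $1/2$, the error $\|\nabla\mathcal L^*(\hat\theta)\|^2$ is*

- *(a) $\Omega(\varepsilon+\sigma/\sqrt T)$, for every $d$;*
- *(b) $\widetilde\Omega\big((\sigma^2/T)^{20/41}\big)$, for $d\ge9$;*
- *(c) $\widetilde\Omega\big(1/T+(\sigma^2/T)^{1/3}\big)$, for $d\ge21$.*

*The instances satisfy Assumptions 1–4 with $D=\Lambda=L=\Delta=1$, data $\mathcal N(\mu,1)$, and $\xi_t\sim\mathcal N(0,\sigma^2)$. One may take either $\delta=1/2$ or $\delta=0$. With $\delta=1/2$, they can also be made to satisfy Assumptions 1–6 of Izzo et al. (2021b), provided $d\ge17$ in (b) and $d\ge41$ in (c).*

Thus for $d\ge21$, Theorem 1 is optimal jointly in $T$, $\sigma$ and $\varepsilon$, up to logarithms. For $d\le8$ the same holds whenever $\sigma\ge T^{1/2-4/d}$, and for every fixed $\sigma>0$. The sample mean is sufficient for a Gaussian mean, so when $\varepsilon=0$ and $\sigma^2=1/n$, access to the raw samples does not help. With $\delta=0$, the instances are ordinary noisy function-value oracles.

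We now state the lemmas behind these theorems. The first prices a query.

**Lemma 3.** *If $\Lambda\varepsilon\le au/3$, then from any state an $a$-query can be answered, with failure probability at most $\gamma'$, in*
$$O\big(\log(2+1/(au))+\sigma^2(au)^{-2}\log(1/\gamma')\big)$$
*deployments.*

A call $\mathrm{Descend}(j,\phi,S,x)$ is *valid* if:

- $\phi$ is $f$ plus at most one step-3 penalty from each level above $j$;
- $S$ is a union of level-$j$ cells and contains $x$;
- $\phi>\phi(x)$ on $\partial S$.

**Lemma 4.** *Suppose all queries are accurate. Then a valid call makes only valid calls. It either halts at a point where $\|\nabla f\|\le4$, or returns $x'\in S$ with $\phi(x')\le\phi(x)-4^j$. A call made in step 8 never returns.*

A sample in step 4 is *good* if it contains one of the first $\lceil\sqrt{K_j}\rceil$ cells of $\mathcal C$ in increasing order of $\min_Q\psi$, with ties broken in a fixed way.

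**Lemma 5.** *Each sample is good with conditional probability at least $1-\gamma'$. If all samples are good and all queries are accurate, the total number of level-$j$ queries is*
$$O\Big(\big(4^{-J}\Delta/u+J+1\big)\,(j+1)^d\,2^{jd/2}\log(1/\gamma')\Big).$$

The number of queries grows like $2^{jd/2}$, while the sampling cost of each falls like $2^{-4j}$. The two balance at $d=8$.

For Theorem 2, let $(k,\alpha)$ be $(8,1/20)$ or $(20,1)$, and let $N$ be a large power of two. From finitely many independent random variables, we construct a smooth function $W(s,x)\ge0$ on $[-2N,2N]\times\mathbb R^k$. Subtracting $W$ from the linear function $s$ digs a valley and creates no stationary point.

**Lemma 6.** *We have $W=O(N)$, $\|\nabla W\|=O(\sqrt N)$ and $\|\nabla^2W\|=O(\log\log N)$. For a constant $c_0>0$, every point satisfies $|1-\partial_sW|\ge1/2$ or $\|\nabla_xW\|\ge c_0$.*

There are about $N^\alpha$ places at which a learner can lose track of the valley, and one measurement helps with only a few of them.

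**Lemma 7.** *There are $M\ge N^\alpha/\log^{O(1)}N$ indices $e$, each with a subfamily $\mathcal F_e$ of the random variables and a function $W^e$ determined by $\mathcal F_e$, such that*
$$V_e(s,x)=\mathbb E\Big[(W-W^e)^2(s,x)+\mathbf 1\{W(s,x)\ne W^e(s,x)\}\ \Big|\ \mathcal F_e\Big]$$
*satisfies $\sum_eV_e(s,x)\le\log^{O(1)}N$ for every realization and every $(s,x)$.*

All proofs are in Appendix A.

## 5 CONCLUSION

For sampled data, we determined the optimal rate of stateful performative optimization when $d\le8$ and when $d\ge21$. Eight is the last dimension in which the rate $T^{-1/2}$ is attainable. The results are theoretical, and we report no experiments. For $J>0$, the hidden factors grow at least exponentially with $d$.

### 5.1 Societal Impact

PerfTrap saves samples by deploying models far from its current best one, and our guarantee concerns only the final model. When deployments affect people, the harm done by this exploration has to be assessed separately.

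### 5.2 Future Work

The main open problem is the exponent for $9\le d\le20$. It is also open whether the threshold stays at eight for bounded losses, where our results place it between 8 and 16.

## A PROOFS FOR §4

### A.1 Properties of Cells and Scores

The level-$j$ penalty is nonnegative, and its gradient and Hessian have norm at most $1/(2j^2)$. These bounds sum to less than 1. Hence every objective $\psi$ in a valid call has a 2-Lipschitz gradient and satisfies $\|\nabla\psi-\nabla f\|\le1$.

Let $Q$ be a level-$j$ cell with $j\ge1$, and let $y\in Q$. Round the coordinates of $y$ at random to a vertex $Y$ of $Q$ with $\mathbb EY=y$. Then
$$\mathbb E\psi(Y)\le\psi(y)+\mathbb E\|Y-y\|^2\le\psi(y)+dh_j^2/4=\psi(y)+a_j.$$
With accurate queries, it follows that
$$\psi(v(Q))-a_j\le\hat\psi(Q)\le\min_Q\psi+2a_j.\tag{1}$$
The point $y=\mathrm{Best}(x,\mathcal K)$ satisfies
$$\psi(y)\le\psi(x),\qquad \psi(y)\le\min_Q\psi+5a_j\quad\text{for all }Q\in\mathcal K.\tag{2}$$
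Indeed, if $y=v(Q_0)$, then $\psi(y)\le\hat\psi(Q_0)+a_j$. This is at most $\hat\psi(x)-a_j$, and at most $\min_Q\psi+3a_j$. If instead $y=x$, then $\psi(x)<\hat\psi(Q)+3a_j$ for every $Q\in\mathcal K$, and (1) applies.

### A.2 The Upper Bound

**Proof of Lemma 3.** Deploy the corresponding model $\theta$ for $\lceil(1-\delta)^{-1}\log(1+3\Lambda D/(au))\rceil$ steps. By contraction, $\|\mu_t-\mu^*(\theta)\|\le au/(3\Lambda)$ from then on. Deploy it for another
$$1+\lceil18d'\Lambda^2\sigma^2(au)^{-2}\log(2d'/\gamma')\rceil$$
steps, and let $\bar\mu$ be the average of these estimates.

The average of the $b_t$ has norm at most $au/(3\Lambda)$. By the sub-Gaussian martingale tail bound in each coordinate, so does the average of the $\xi_t$, with probability at least $1-\gamma'$. Hence $|F(\theta,\bar\mu)-\mathcal L^*(\theta)|\le au$, and we return $F(\theta,\bar\mu)/u$. ∎

**Proof of Lemma 4.** We induct on $j$. For $j=0$,
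$$\|g-\nabla\phi(x)\|\le\sqrt d\,(h_0+2a_0/h_0)=1/2 .$$
If the call halts, then $\|\nabla f(x)\|\le5/2+1/2+1=4$. Otherwise $\phi(x-tg/\|g\|)\le\phi(x)-2t+t^2$ for $t\in[0,1]$. This segment therefore avoids $\partial S$ and stays in $S$, and at its endpoint $\phi$ has fallen by at least 1.

Now let $j\ge1$ and write $a=a_j$, so that $4^{j-1}=16a$. By (2),
$$\psi\ge\phi>\phi(x)=\psi(x)\ge\psi(x_1)\quad\text{on }\partial S.\tag{3}$$
Level-$j$ cells are unions of level-$(j-1)$ cells, so the call in step 5 is valid. If it halts, we are done. Otherwise $x_2\in S$ and $\psi(x_2)\le\psi(x_1)-16a$. By (1), the tests in step 6 satisfy
$$\begin{aligned}Q\text{ accepted}&\ \Longrightarrow\ \psi(v(Q))\le\psi(x_2)+5a\le\psi(x_1)-11a,\\ Q\text{ rejected}&\ \Longrightarrow\ \min_Q\psi>\psi(x_2).\end{aligned}\tag{4}$$
In particular, the first cell tested is accepted.

Suppose a point $x'$ is returned in step 5 or 7. It lies in $S$ and has $\psi(x')\le\psi(x)=\phi(x)$. Cells have diameter $2^j/4$, so $\|x'-x\|\ge R_j-2^j/4$. The penalty at $x'$ is then at least $(R_j-2^j/4-1)/(2j^2)\ge4^j$. Thus $\phi(x')\le\phi(x)-4^j$.

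Suppose instead that step 8 is reached, so that $x_3\in S'\subseteq B$. A point $y\in\partial S'$ lies in an accepted cell and also in a level-$j$ cell $Q$ that is not accepted.

- If $Q\subseteq S$, then $Q\in\mathcal C$, so $Q$ was tested and rejected. By (4) and (2), $\psi(y)>\psi(x_2)\ge\psi(x_3)$.
- If $Q\not\subseteq S$, then the interior of $Q$ misses $S$, so $y\in\partial S$. By (3), $\psi(y)>\psi(x_1)\ge\psi(x_3)$.

The call in step 8 is therefore valid. If it returned, it would produce a point of $S'$ with value at most $\psi(x_3)-16a$. But (2) gives $\psi(x_3)\le\min_{S'}\psi+5a$. So it halts. ∎

**Proof of Lemma 5.** Since $|\mathcal C|\le K_j$, each draw hits one of the designated cells with probability at least $K_j^{-1/2}$. This gives the first claim.

By (2) and (4), every accepted cell has a strictly smaller minimum than every sampled cell. For a good sample, at most $\lceil\sqrt{K_j}\rceil$ cells are therefore accepted, and at most $3^d$ times as many are tested. Since $\sqrt{K_j}=O(j^d2^{jd/2})$, a level-$j$ call makes $O((j+1)^d2^{jd/2}\log(1/\gamma'))$ queries of its own. This also holds for $j=0$.

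The level-$J$ calls are valid, because $\partial\mathbb R^d$ is empty. By Lemma 4 and $f(0)-\inf f\le\Delta/u$, there are at most $4^{-J}\Delta/u+1$ of them. Each call at a level $j\ge1$ makes one call in step 5. At most one level-$j$ call ever reaches step 8, since that step ends the run. So the number of calls grows by at most one from each level to the next. ∎

**Proof of Theorem 1.** We may assume $\Delta\ge1$. Let $r_T$ be the minimum in the statement, and set
$$u=\max\{96d\Lambda\varepsilon,\ C r_T\log^C(2T)\}$$
for a large constant $C$. If $u>1$, simply deploy and output $0$, since $\|\nabla\mathcal L^*(0)\|^2\le2L\Delta=O(u)$. Otherwise Lemma 3 applies at every level, and $\log(1/u)=O(\log T)$.

Within the budget, at most $T$ queries are completed and at most $T+1$ samples are drawn. With probability at least $1-\gamma$, all of them are accurate or good. By Lemmas 3 and 5, a run without such failures and with $J=O(\log T)$ uses
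$$\widetilde O\Big(\big(4^{-J}u^{-1}+1\big)\sum_{j=0}^J2^{jd/2}\big(1+\sigma^2u^{-2}2^{-4j}\big)\Big)$$
deployments.

For $J=0$ this is $\widetilde O(u^{-1}+\sigma^2u^{-3})$. For $J=\lceil\log_4(\Delta/u)\rceil$ it is
$$\widetilde O\big(u^{-d/4}+\sigma^2u^{-2}\max\{1,u^{2-d/4}\}\big)=\widetilde O(u^{-d/4}+\sigma^2u^{-2}),$$
because $\sigma\le1$. Choose the depth corresponding to the smaller term in $r_T$. For $C$ large, the cost is at most $T$, so the algorithm halts within its budget.

The halting point $x$ was queried in step 1, and Lemma 4 gives $\|\nabla\mathcal L^*(\hat\theta)\|^2=Lu\|\nabla f(x)\|^2\le16Lu$. ∎

### A.3 Construction of the Valley

**Exponents.** Take $(k,\alpha,\kappa,\nu)=(8,\frac1{20},\frac{23}{30},\frac{593}{600})$ or $(20,1,\frac45,\frac45)$. In both cases $\kappa\le\nu<1$, $1-\nu=\alpha(1-\kappa)$, and
$$k(\kappa\nu-\tfrac12)\ge2+\alpha\kappa,\qquad \nu-\kappa+k\nu(1-\kappa)\ge2+\alpha,\qquad k(\nu-\tfrac12)\ge2+\alpha.\tag{5}$$
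In the first case all three left sides exceed $2.06$. In the second they equal $2.8$, $3.2$ and $6$.

**Scales.** Fix a large constant $\varrho_0$, and write $\log_2N=\varrho\kappa^{-J}$ with $\varrho\in[\varrho_0,\varrho_0/\kappa)$ and an integer $J=O(\log\log N)$. For $0\le j\le J$, put
$$N_j=2^{\lceil\varrho\kappa^{-j}\rceil},\qquad P_j=2^{1+\lceil\nu\varrho\kappa^{-j}\rceil},\qquad w_j=\sqrt{N_j}.$$
Then $N_J=N$, $N_0=O(1)$, $N_{j-1}\asymp N_j^\kappa$ and $P_j\asymp N_j^\nu$. Also, $2N_{j-1}$ divides $P_j$. For $\varrho_0$ large, $4P_j$ divides $N_j$, and
$$w_0\ge2,\qquad w_j\ge8w_{j-1},\qquad P_{j-1}\ge4w_j,\qquad P_j\ge4P_{j-1}.$$

We think of $s$ as a clock, and take its intervals to be open on the left and closed on the right. The *ramp* $\omega$ of an interval is a rescaled copy of one fixed smooth nondecreasing function, equal to 0 near the left end and 1 near the right end. Balls $B(o,r)\subset\mathbb R^k$ are closed.

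**Stages and rooms.** For $1\le j\le J$, a *level-$j$ slot* is an interval between consecutive multiples of $N_{j-1}$. Its four quarters are called *opening*, *waiting*, *closing* and *sinking*. Some slots are *rooms*, and each room has a *center* in $\mathbb R^k$.

We choose the rooms from the top down, treating $(N/4,N/2]$ as the waiting quarter of a level-$(J+1)$ room with center 0. For $j\ge1$, cut the waiting quarter of each level-$(j+1)$ room, with center $o$, into $N_j/(4P_j)$ *level-$j$ stages* of length $P_j$. Each stage gets two independent random variables:

- a uniform choice of a level-$j$ slot in its first half, which becomes its room;
- an offset uniform in $B(0,P_j)$. The stage's *target* is $o$ plus this offset.

The *start* of a stage is the target of the preceding stage in the same quarter, or $o$ if there is none. The center of its room is its start. The *exit* of a room is the target of the last stage in its waiting quarter; at level 1, it is the center. Thus the exit of a level-$j$ room lies within $P_{j-1}$ of its center.

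**The curve.** Let $\Gamma(s)=0$ for $s\le N/4$. On the second half of each stage, let
$$\Gamma=(1-\omega)\,(\text{exit of its room})+\omega\,(\text{its target}).$$
These second halves are disjoint, and $\Gamma$ is constant between them. So $\Gamma$ equals a room's center during its opening quarter, and its exit during its closing quarter. During a level-$j$ move, $\|\Gamma'\|=O(1)$ and $\|\Gamma''\|=O(1/P_j)$.

**Wells.** Fix a smooth nonincreasing $\beta$, equal to 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put $\beta_j(x;o,r)=\beta((\|x-o\|-r)/w_j)$. For $1\le j\le J$, in a level-$j$ room with center $o$ and exit $o'$, define
$$\chi_j(s,x)=\begin{cases}\beta_j(x;o,2P_{j-1}\omega)&\text{while opening},\\ \beta_j(x;o,2P_{j-1})&\text{while waiting},\\ (1-\omega)\beta_j(x;o,2P_{j-1})+\omega\beta_j(x;o',0)&\text{while closing}.\end{cases}$$
At all other times, and always for $j=0$, let $\chi_j(s,x)=\beta_j(x;\Gamma(s),0)$, and call level $j$ *centered*. If a level is centered, so are all lower levels.

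**Depths.** Let $A_0(s)=2s$ and $A_{J+1}=0$. For $1\le j\le J$, let $A_j$ equal $2s$ at the endpoints of all level-$j$ slots. It rises by a ramp on the middle third of each sinking quarter and is constant elsewhere. Put $H_j=A_j-A_{j+1}+8N_j$. On $[-2N,2N]$ we have $2N_j\le H_j\le16N_j$, and $H_j'$ and $H_j''$ are $O(1)$.

**Cones.** Let $\eta_0=1$. For $j\ge1$, let $\eta_j$ vanish outside the level-$j$ sinking quarters. On the three thirds of each such quarter, it ramps up to 1, stays at 1, and ramps down.

Let $v_j:[0,\infty)\to[0,3w_j]$ be smooth and nonincreasing, with $|v_j'|\le1$ and $v_j''=O(1)$. We take it constant on $[0,\frac12]$, of slope $-1$ on $[1,2w_j]$, and zero on $[3w_j,\infty)$. Since $|\eta_j'|v_j=O(w_j/N_{j-1})$ for $j\ge1$, and $\kappa>1/2$, a large $\varrho_0$ ensures
$$\textstyle\sum_j|\eta_j'|\,v_j\le1/4.\tag{6}$$

Finally, define
$$W_j(s,x)=H_j(s)\chi_j(s,x)+\eta_j(s)\,v_j(\|x-\Gamma(s)\|),\qquad W=\sum_{j=0}^JW_j .$$
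This function is smooth, because ramps are constant near their endpoints.

### A.4 Properties of the Valley

We first record three facts about supports in $x$.

**(S1)** If level $j$ is centered, $W_j$ is a nonincreasing function of $\|x-\Gamma\|$ supported in $B(\Gamma,3w_j)$.

**(S2)** During a level-$j$ stage, $W_j$ is supported within $3P_{j-1}$ of the segment from the start to the target. During the stage's room, it is supported within $3P_{j-1}$ of the start.

**(S3)** For $i<j$, $\chi_j=1$ on the support of $W_i$. In particular, $\chi_i\le\chi_j$.

The first two follow from the definitions and $P_{j-1}\ge4w_j$. For (S3), it suffices to take $i=j-1$. Outside the waiting quarters of level-$j$ rooms, and always when $j=1$, level $j-1$ is centered and $\chi_j=1$ on $B(\Gamma,w_j)$. So (S1) applies. In the waiting quarter of a level-$j$ room with center $o$ and $j\ge2$, (S2) puts the support of $W_{j-1}$ in $B(o,P_{j-1}+3P_{j-2})\subseteq B(o,2P_{j-1})$.

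**Proof of Lemma 6.** While level $j$ is centered, $\Gamma$ moves only in stages of level at least $j$, so $\|\Gamma''\|=O(1/w_j)$. The opening radius also has speed $O(1)$ and acceleration $O(1/w_j)$, and a closing quarter is longer than $w_j$. Hence $\|\nabla\chi_j\|=O(1/w_j)$ and $\|\nabla^2\chi_j\|=O(1/w_j^2)$.

It follows that $W_j=O(N_j)$, $\|\nabla W_j\|=O(w_j)$ and $\|\nabla^2W_j\|=O(1)$. Summing over $j$ gives the three bounds.

For the last claim, by continuity we may assume that $s$ is not an endpoint of any quarter. Let $j$ be the highest centered level and put $U=\sum_{i\le j}W_i$. For $i>j$ we have $\eta_i=0$. With $\chi_{-1}=0$, summation by parts gives
$$\partial_sW=\sum_{i=0}^JA_i'(\chi_i-\chi_{i-1})+\sum_i\eta_i'v_i-\Gamma'\cdot\nabla_xU+\sum_{i>j}H_i\,\partial_s\chi_i.\tag{7}$$

If $\nabla_x\chi_i\ne0$, then $\chi_i<1$, so by (S3) all lower levels vanish near $x$. Thus at most one of the vectors $\nabla_xU$ and $\nabla_x\chi_i$, $i>j$, is nonzero, and
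$$\|\nabla_xW\|=\|\nabla_xU\|+\sum_{i>j}H_i\|\nabla_x\chi_i\|.$$

Let $C_0\ge1$ bound $\|\Gamma'\|$ and all opening speeds. For $i>j$ we have $\partial_s\chi_i\le C_0\|\nabla_x\chi_i\|$. This is clear while opening and waiting. While closing, $\partial_s\chi_i\le0$, because $B(o',2w_i)\subseteq B(o,2P_{i-1})$.

Put $c_0=1/(4C_0)$ and suppose $\|\nabla_xW\|<c_0$. There are three cases.

- **$\|x-\Gamma\|\le1$.** All the $\chi_i$ equal 1 near $(s,x)$. By (6) and (7), $\partial_sW\ge2-\frac14-\frac14=\frac32$.
- **$\|x-\Gamma\|>1$, and $A_i'\chi_i\ne0$ for some $i$.** Then level $i$ is centered, $\eta_i=1$, and $\|x-\Gamma\|<2w_i$. Its cone has radial slope $-1$, and every other term of $U$ is radially nonincreasing. So $\|\nabla_xU\|\ge1$, a contradiction.
- **$A_i'\chi_i=0$ for all $i$.** The first sum in (7) vanishes, since $0\le\chi_{i-1}\le\chi_i$. Hence $\partial_sW\le\frac14+\frac14=\frac12$. ∎

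**Proof of Lemma 7.** Under inclusion, the stages form a forest whose shape is deterministic. Our indices $e$ are its leaves, the level-1 stages. Put $M_j=\prod_{i=1}^jN_i/(4P_i)$. A level-$j$ stage contains $M_{j-1}$ leaves, and there are $M=M_J$ leaves in all. Since $N_i/P_i\asymp(N_i/N_{i-1})^\alpha$ and $J=O(\log\log N)$, each $M_j$ is within a factor $\log^{O(1)}N$ of $N_j^\alpha$.

Fix $e$, with ancestors $e=I_1\subset\dots\subset I_J$. Let $\mathcal F_e$ consist of the slot choices of $I_1,\dots,I_J$, together with all variables of the stages that end by the time $e$ begins. Conditional expectations are taken by integrating out the other variables. The positions of the $I_j$, of their rooms and of their siblings are determined by $\mathcal F_e$. So are the centers of those rooms.

Let $E_j$ be the end of the waiting quarter of the room of $I_j$, and put $E_{J+1}=2N$. For $s\le E_1$, the function $W(s,\cdot)$ is determined by $\mathcal F_e$, and we set $W^e=W$.

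For $E_j<s\le E_{j+1}$, the rooms of $I_{j+1},\dots,I_J$ are all waiting, so $\sum_{i>j}W_i$ is determined by $\mathcal F_e$. Let $W^e$ be this sum. If the room of $I_j$ is closing, also include in $W^e$ its term $H_j(1-\omega)\beta_j(x;o,2P_{j-1})$. Then $|W-W^e|=O(N_j)$. We bound the conditional probability that $W\ne W^e$ at $(s,x)$ in two cases.

*Case 1: $s\in I_j$.* The difference is supported in $B(\Gamma(s),3w_j)$. The point $\Gamma(s)$ is a convex combination of the room's exit and the target of $I_j$, with weights determined by $\mathcal F_e$. For $j\ge2$, these two points are conditionally independent and uniform on balls of radii $P_{j-1}$ and $P_j$. One weight is at least $1/2$, so the probability is
$$O\big((w_j/P_{j-1})^k\big).$$
For $j=1$ this bound is trivial, since $P_0=O(1)$. For a given realization, $s$ and $j$, at most $M_{j-1}$ leaves fall in this case.

*Case 2: $s$ comes after $I_j$.* Suppose $s$ lies in a later sibling $I$ of $I_j$. The start and target of $I$ are conditionally independent and uniform on a ball of radius $P_j$. They are also independent of the slot choice of $I$ and of the variables of its descendants.

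The room of $I$ contains $s$ with probability at most $2N_{j-1}/P_j$. In that event, by (S2) and (S3), the difference is supported within $3P_{j-1}$ of the start. Otherwise it is supported within $3w_j$ of
$$\Gamma(s)=(1-\omega)(\text{start}+y)+\omega\,\text{target}.$$
Here $\omega\in[0,1]$ is determined by $\mathcal F_e$, and $y$ depends only on the slot choice and the descendants' variables. So the probability is
$$O\Big(\frac{N_{j-1}}{P_j}\Big(\frac{P_{j-1}}{P_j}\Big)^k+\Big(\frac{w_j}{P_j}\Big)^k\Big).$$
The only other possibility is that $j=J$ and $s>N/2$. Then $\Gamma(s)$ is the last level-$J$ target, and the same bound holds. For a given realization, $s$ and $j$, at most $M_j$ leaves fall in Case 2.

Multiplying each probability by $O(N_j^2)$ and by the number of leaves gives
$$\sum_eV_e\le\log^{O(1)}N\,\sum_{j=1}^J\Big(N_j^{2+\alpha\kappa-k(\kappa\nu-1/2)}+N_j^{2+\alpha-(\nu-\kappa)-k\nu(1-\kappa)}+N_j^{2+\alpha-k(\nu-1/2)}\Big).$$
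By (5), every exponent is at most zero. ∎

### A.5 The Lower Bounds

**Proof of Theorem 2.** All instances have $\mathcal M=[-\frac12,\frac12]$, $\mu_0=0$, and
$$m(\theta,\mu)=\delta\mu+(1-\delta)\mu^*(\theta).$$
Unless stated otherwise, $b_t=0$. Suppose two maps $\mu^*$ and $\tilde\mu^*$ are driven by the same deployments. Convexity gives $(\mu_t-\tilde\mu_t)^2\le\delta(\mu_{t-1}-\tilde\mu_{t-1})^2+(1-\delta)(\mu^*-\tilde\mu^*)^2(\theta_t)$, and summing gives
$$\sum_t(\mu_t-\tilde\mu_t)^2\le\sum_t(\mu^*-\tilde\mu^*)^2(\theta_t).\tag{8}$$
We fix the loss and draw $\mu^*$ at random. By averaging, some realization is at least as hard as the random instance.

**Part (a).** Take $\ell(z;\theta)=z$ and $\mu^*(\theta)=a\sin(\theta^{(1)}/\sqrt a+\vartheta)$. Here $\theta^{(1)}$ is the first coordinate, $0<a\le1/2$, and $\vartheta$ is uniform on $[0,2\pi]$. An output independent of $\vartheta$ has error at most $a/4$ with probability $1/3$.

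For $a=\varepsilon/2$, the choice $b_t=-\mu_t$ makes the output independent of $\vartheta$. For $a=\sigma/(4\sqrt T)$, the observations are within KL divergence $Ta^2/(2\sigma^2)=1/32$ of pure noise, and hence within total variation $1/8$. Since $1/3+1/8<1/2$, taking the larger $a$ proves (a).

**The objective for (b) and (c).** Let $\varphi$ be smooth, even and convex, with $\varphi(0)=0$, $\varphi'>0$ on $(0,\infty)$, and $\varphi'=1$ on $[1,\infty)$. Let $\zeta$ ramp up on $[-2N,-N]$, equal 1 on $[-N,N]$, ramp down on $[N,2N]$, and vanish elsewhere. With $\lambda=(\sqrt k+1)/c_0$, put
$$\Phi(s,x)=\varphi(s)+\sum_i\varphi(x_i),\qquad \overline W(s,x)=\zeta(s)W(s,\lambda x),\qquad g=\Phi-\overline W.$$
The three size bounds of Lemma 6 also hold for $\overline W$. We claim that, for a constant $c_1>0$,
$$\|\nabla g(s,x)\|<c_1\ \Longrightarrow\ \|\lambda x-\Gamma(N)\|\le3w_J.\tag{9}$$

- For $s\le1$, all levels are centered at 0. If $\|\lambda x\|\ge1$, some $|x_i|\ge1/(\lambda\sqrt k)$, and (S1) gives $|\partial_{x_i}g|\ge\varphi'(1/(\lambda\sqrt k))$. If $\|\lambda x\|<1$, then $\partial_sW\ge7/4$ by (6) and (7). Since $\zeta'W\ge0$, we get $\partial_sg\le\varphi'(s)-\frac74\zeta(s)\le-\frac34$.
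- For $1\le s\le N$, Lemma 6 gives $|\partial_sg|\ge1/2$ or $\|\nabla_xg\|\ge\lambda c_0-\sqrt k=1$.
- For $s\ge N$ and $\|\lambda x-\Gamma(N)\|>3w_J$, (S1) gives $\partial_sg=1$.

This proves (9).

Let $h=1/(C_1JN)$ for a large constant $C_1$. Using only the first $k+1$ coordinates of $\theta$, define
$$\mu^*(\theta)=-h\overline W(\sqrt N\theta),\qquad \ell(z;\theta)=z+h\Phi(\sqrt N\theta).$$
Then $\mathcal L^*(\theta)=hg(\sqrt N\theta)$, and Assumptions 1–4 hold with the stated constants. We will use only two properties of this instance.

**(I1)** $\mu^*(\theta)=h\rho(\theta)W(\pi(\theta))$ for deterministic maps $\pi$ and $\rho$, with $|\rho|\le1$.

**(I2)** The error at $\theta$ is $\Omega(1/(J^2N))$, unless the $x$-component of $\pi(\theta)$ lies within $3w_J$ of $\Gamma(N)$.

We say the algorithm *succeeds* if its output falls under the exception in (I2).

**Success is unlikely.** Let $V=\log^{O(1)}N$ be the bound in Lemma 7, and write $\pi_t=\pi(\theta_t)$. Some index $e$ satisfies $\mathbb E\sum_tV_e(\pi_t)\le TV/M$. Put $\tau=10TV/M$.

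Consider a modified algorithm that is told $\mathcal F_e$. It runs the original algorithm, but gives up just before any deployment that would make $\sum_tV_e(\pi_t)$ exceed $\tau$. By Markov's inequality, it gives up with probability at most $1/10$.

Let $\mathbb P$ be the joint law of the construction variables, the seed, and the transcript of the modified algorithm. Let $\mathbb P^e$ be the same law when $W^e$ replaces $W$ in (I1). Under $\mathbb P^e$, the variables outside $\mathcal F_e$ are independent of $\mathcal F_e$, the seed and the transcript jointly. Therefore
$$\mathbb E^e\sum_t\Big[(W-W^e)^2(\pi_t)+\mathbf 1\{W(\pi_t)\ne W^e(\pi_t)\}\Big]=\mathbb E^e\sum_tV_e(\pi_t)\le\tau.$$

With shared randomness, the two runs agree until they reach a point where $W\ne W^e$. So their total variation distance is at most $\tau$. If $\sigma>0$, the chain rule and (8) also give $\mathrm{KL}(\mathbb P^e\|\mathbb P)\le h^2\tau/(2\sigma^2)$. By Pinsker's inequality,
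$$\mathrm{TV}(\mathbb P,\mathbb P^e)\le\min\{\tau,\ h\sqrt\tau/\sigma\}.$$
Now $\tau\le TN^{-\alpha}\log^{O(1)}N$ and $h\le1/N$. So this distance is at most $1/10$ for a power of two
$$N=\widetilde O\big(\min\{T^{1/\alpha},\ (T/\sigma^2)^{1/(2+\alpha)}\}\big).$$

The point $\Gamma(N)$ is the offset of the last level-$J$ stage, which is not in $\mathcal F_e$. Under $\mathbb P^e$, success therefore has probability at most $(3w_J/P_J)^k\le1/10$. The original algorithm thus succeeds with probability at most $3/10$. By (I2), its error is otherwise
$$\widetilde\Omega\big(T^{-1/\alpha}+(\sigma^2/T)^{1/(2+\alpha)}\big).$$
The two choices of $(k,\alpha)$ give (b) and (c).

**Bounded losses.** In (a), replace the loss by $\sin z$. Then $\mathcal L^*=e^{-1/2}\sin\mu^*$, which changes gradient norms only by constant factors.

For (b) and (c) we tile space, as Hollender and Zampetakis (2025) do in the plane. Let $d\ge2k+1$ and $\Pi=C_3N$. Extend $\varphi-\varphi(\Pi/2)$ from $[-\Pi/2,\Pi/2]$ to a smooth function $\tilde\varphi$ with $\tilde\varphi(y+\Pi)=-\tilde\varphi(y)$. Let $\widetilde\Phi$ be the sum of $\tilde\varphi$ over all $d$ coordinates.

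Consider a cube of side $\Pi$ centered at a point of $\Pi\mathbb Z^d$. In local coordinates, $\widetilde\Phi$ is a constant plus a signed sum of copies of $\varphi$. Some $k+1$ coordinates share a sign $\iota$. Call them $(s,x)$, and call the others $y$. On this cube, define
$$\tilde g=\widetilde\Phi-\iota\,\beta\big(\|y\|/(C_2N)\big)\,\overline W(s,x).$$
Choose $C_2$ so that the $y$-gradient of the last term has norm at most $1/2$. Then choose $C_3$ so that this term is supported in the interior of the cube. Thus $\tilde g$ is smooth on $\mathbb R^d$, and $|\tilde g|=O(N)$.

If some $|y_i|\ge1$, then $|\partial_{y_i}\tilde g|\ge1/2$. Otherwise the cutoff equals 1, and $\nabla_{s,x}\tilde g=\iota\nabla g$. So (9) holds for $\tilde g$ in local coordinates. Set
$$\mu^*(\theta)=h(\tilde g-\widetilde\Phi)(\sqrt N\theta),\qquad \ell(z;\theta)=\sin\big(z+h\widetilde\Phi(\sqrt N\theta)\big).$$
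Then $\mathcal L^*(\theta)=e^{-1/2}\sin\big(h\tilde g(\sqrt N\theta)\big)$, and $|h\tilde g|\le1/2$ for $C_1$ large. Hence Assumptions 1–4, (I1) and (I2) hold, and the argument above applies unchanged.

In these instances $\ell$, $\nabla_\theta\ell$, $\partial_1m$, $\nabla^2m$ and $\nabla^2\mathcal L^*$ are bounded by constants, $\partial_2m=1/2$, and $\mathcal M$ is bounded. These are Assumptions 1–6 of Izzo et al. (2021b). ∎
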